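# Online Markov Decision Processes with Shared Budgets: Regret Linear in the Variation Needs an Exponential Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhong, Qu and Li (2019) showed that an ergodic online Markov decision process (MDP) with full feedback admits dynamic regret proportional to the total variation $V$ of the environment, whatever the horizon $T$. We ask how far this guarantee extends to $N$ identical servers that share per-step linear budgets, when each server forgets its state with probability at least $1/2$ per step. For one fixed four-state server with three budgets, all large $N$, and $V$ between a constant and $T$, the minimax regret is of order
$$N\min\{\sqrt{VT},\ e^{\Theta(N)}V\}.$$
Without budgets it is $O(NV)$. The lower bound survives exact predictions over a window of length $\min\{\sqrt{T/V},e^{cN}\}$, for a constant $c>0$. In the same example, every average-optimal stationary policy has exponential mixing time. We also prove that the exponential constant is necessary for restless bandits with two actions and one budget, using exponentially long horizons and rewards that depend on $N$.

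## 1. Introduction

Many online control problems concern a large number of simple devices that draw on common resources. Servers in a data center, for instance, share a power supply while prices and workloads drift. With data centers as their motivation, Li et al. (2019) studied online MDPs whose rewards and transition probabilities both change. They bounded the regret against the best policy sequence in hindsight by a constant times the total variation of the environment. They also showed, on a two-state example, that this order is optimal.

Their constant depends on ergodicity parameters of the whole system, which leaves its growth with the number $N$ of devices undetermined. There is reason to expect mild growth. Uncoupled devices give a constant of order $N$. Devices coupled by linear budgets form a weakly coupled MDP (Whittle, 1988; Adelman & Mersereau, 2008), whose large-$N$ limit is a linear program. In a static environment, simple policies come within $O(1/\sqrt N)$ per device of the optimum under single-device mixing conditions (Hong et al., 2024; X. Zhang et al., 2025). Existing regret results do not decide the question, for two reasons.

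Firstly, the upper bounds for coupled systems use other benchmarks. Wei et al. (2018) treat static regret with time-averaged constraints. For non-stationary restless bandits, Hung et al. (2025) obtain a bound polynomial in $N$ for a relaxed regret, and Shisher et al. (2025) work with episodes.

Secondly, the lower bounds rest on other obstacles. The bound of order $V^{1/3}T^{2/3}$ of Mao et al. (2020) comes from bandit feedback. The lower bounds of Liu et al. (2022) use a budget shared across the whole horizon. Neither obstacle is present with full feedback and per-step budgets.

In this paper, we show that the constant must grow exponentially with $N$, even for identical, rapidly mixing servers with additive rewards. For one fixed server with three budgets, we determine the minimax regret up to a constant factor and a constant in the exponent, for large $N$ and $V\le T$ (Theorems 1 and 2). The cause is a metastability of optimal control that the linear program does not see (Theorem 3). It was known that an index policy can fail to settle at the optimum of the linear program (Weber & Weiss, 1990), whereas Theorem 3 concerns the exactly optimal policies. A second construction gives the exponential constant for restless bandits, over exponentially long horizons (Theorem 4).

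Several ingredients are borrowed. Random signs on blocks and periodic restarts are standard for variation budgets (Besbes et al., 2014; Ortner et al., 2019). The online dilemma created by a switching cost is that of metrical task systems (Borodin et al., 1992). Noise that selects among equally good configurations is known in physics as order by disorder (Villain et al., 1980). Our second construction uses the non-convexity of large-deviation admission regions (Kelly, 1991).

### 1.1. Notations

Write $x_+=\max(x,0)$ and $\mathrm{sp}(h)=\max h-\min h$. For rewards and transition kernels, $\|r\|=\max_{s,a}|r(s,a)|$ and $\|P-P'\|=\max_{s,a}\|P(\cdot|s,a)-P'(\cdot|s,a)\|_1$. Mixing times refer to total variation distance $1/4$ from the worst initial state. Policies may be randomized and history-dependent unless they are called stationary.

## 2. Problem Formulation

Each of $N$ servers has a finite state set $S$ and a finite action set $A$. Action $a$ consumes a vector $w(a)\ge0$ of resources, and some action consumes nothing. A joint action is *feasible* if $\sum_i w(a_i)\le NB$, where $B\ge 0$. The data $S,A,w,B$ do not depend on $N$.

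A *model* is a single-server pair $M=(r,P)$ with $\|r\|\le1$. The environment fixes models $M_0,\dots,M_T$ in advance. At step $t=1,\dots,T$:

- the decision maker, knowing $M_0,\dots,M_{t-1}$, sees the joint state $s_t$ and chooses a feasible joint action $a_t$;
- it earns $\sum_i r_t(s_{t,i},a_{t,i})$;
- the servers move independently, server $i$ according to $P_t(\cdot|s_{t,i},a_{t,i})$.

This is the protocol of Li et al. (2019) for the joint MDP. An algorithm with *look-ahead* $W$ knows the models up to $M_{t-1+W}$ at step $t$.

**Definition 1 (Regret and variation).** *The dynamic regret $\mathcal D_T(\mathcal A)$ is the largest expected total reward of a feasible policy that knows all the models, minus that of algorithm $\mathcal A$, maximized over the initial state. The variation of the model sequence is*
$$\sum_{t=1}^T d(M_t,M_{t-1}),\qquad d(M,M')=\|r-r'\|+\|P-P'\|.$$

Algorithms may be randomized and may use unlimited computation. They know $N$, $T$ and a bound $V$ on the variation.

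**Assumption 1.** *There is $\beta>0$ such that, for each $t$, some distribution $\nu_t$ satisfies $P_t(\cdot|s,a)\ge\beta\nu_t$ for all $s,a$.*

## 3. Instance Development

### 3.1. Instance I: a fleet with three budgets

A server has state $(x,v)\in\{\pm1\}^2$. Its action consists of a mode $\sigma\in\{\pm1\}$ and allocations $y_0\in\{0,\dots,4\}$ and $y_+,y_-\in\{0,1,2\}$.

The next $x$ equals $\sigma$ with probability $3/4$, and the next $v$ is an independent fair sign. Every transition probability is at least $1/8$. So Assumption 1 holds with $\beta=1/2$, and the joint MDP is ergodic under every stationary policy.

The budgets are
$$\sum_i(y_{0,i}+1+\sigma_i)\le3N,\qquad \sum_i y_{+,i}\le N,\qquad \sum_i y_{-,i}\le N.$$
A server has demands $u_0=2-2x$ and $u_\pm=1+v\,\mathbf 1\{x=\pm1\}$. The *base reward* penalizes unmet demand:
$$r=-2\gamma(u_0-y_0)_+-\tfrac14(u_+-y_+)_+-\tfrac14(u_--y_-)_+ .$$
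Here $\gamma\in(0,1/64]$ is an absolute constant fixed in Appendix C.

The idea is as follows. Let $m=\sum_i\sigma_i$. At order $N$, every value of $m$ can be maintained for free, but the first budget charges for changing it. Fluctuating demand for the other two resources costs order $\sqrt N$ per step. This cost is a sum of standard deviations whose squares are affine in $m$, so it is concave in $m$ to leading order. It therefore creates two wells, at $m=\pm N$, and moving between them costs order $N$.

### 3.2. Instance II: a restless bandit

A server has five states: $\mathsf{busy}$, $\mathsf{warm}_1$, $\mathsf{warm}_2$, $\mathsf{idle}_1$, $\mathsf{idle}_2$. It is either active or passive. The number $N$ is even, and at most $N/2$ servers may be active.

An active server in state $\mathsf{warm}_j$ or $\mathsf{idle}_j$ has *class* $j$. All other servers have class $0$. A server of class $j$ moves:

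- to $\mathsf{busy}$ with probability $p_j=(j+1)/8$;
- to $\mathsf{warm}_j$ with probability $1/8$, if $j\neq0$;
- otherwise to a uniformly random idle state.

Assumption 1 again holds with $\beta=1/2$. The joint MDP is unichain with a common recurrent state, as required by Corollary 1 of Li et al. (2019).

The base reward is $\theta_j$ for class $j\in\{1,2\}$, $-1/2$ for a passive busy server, $-\theta$ for a passive warm server, and $0$ otherwise. The numbers $\theta,\theta_1,\theta_2>0$ are exponentially small in $N$ and are fixed in Appendix D. Here the two wells come from the rare event that the busy servers alone exceed the budget. For a given risk of this event, running one class earns more than mixing the two.

## 4. Regret Analysis

### 4.1. A Regret Upper Bound

**Theorem 1 (Upper bound).** *Under Assumption 1, for $1\le V\le T$, there is an algorithm without look-ahead such that, on every sequence of variation at most $V$,*
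$$\mathcal D_T\le\frac{10N}{\beta}\min\{\sqrt{VT},\ \beta^{-N}V\}.$$

The algorithm periodically solves the last observed joint MDP, and its analysis is routine. If there are no budgets, applying the theorem to each server separately gives regret at most $10NV/\beta^2$.

### 4.2. A Matching Lower Bound

**Theorem 2 (Lower bound).** *There are absolute constants $c,N_0,V_0>0$ with the following property. Let $N\ge N_0$ and $V_0\le V\le T$, and let $\mathcal A$ be any algorithm with look-ahead $W\le\min\{\sqrt{T/V},e^{cN}\}$. Then, for the transition probabilities and budgets of Instance I, some reward sequence of variation at most $V$ gives*
$$\mathcal D_T(\mathcal A)\ge cN\min\{\sqrt{VT},\ e^{cN}V\}.$$
*The same bound holds with time-invariant rewards and time-varying transition probabilities, for an eight-state server with $\beta=1/4$.*

**Tightness.** Theorems 1 and 2 agree up to an absolute factor when $T/V\le e^{2cN}$. For longer horizons they agree up to the constant in the exponent.

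**Dependence on the horizon.** Suppose a bound $C_NV^{1-a}T^a$ with $0\le a<1/2$ holds on Instance I for all $1\le V\le T$. Taking $T\approx Ve^{2cN}$ gives $C_N=\Omega(Ne^{(1-2a)cN})$. Any improvement on the exponent $1/2$ therefore costs a factor exponential in $N$. The guarantee of Li et al. (2019) is the case $a=0$.

**Predictions.** Under a multi-step contraction condition on the whole MDP, regret decays exponentially in the look-ahead (Z. Zhang et al., 2025). On Instance I with a long horizon, an exponentially long look-ahead still leaves an exponential constant.

The underlying phenomenon is already present in a static environment.

**Theorem 3 (Optimal policies mix slowly).** *In Instance I with the base reward and $N\ge N_0$, every stationary policy that maximizes the long-run average reward has mixing time at least $e^{cN}$.*

### 4.3. A Lower Bound for Restless Bandits

**Theorem 4 (Two actions, one budget).** *There are absolute constants $c',C>0$ such that the following holds for all large even $N$, all $V\ge2$ and all $T\ge e^{CN}V$. For the transition probabilities and budget of Instance II, and any algorithm $\mathcal A$ with look-ahead at most $e^{c'N}$, some reward sequence of variation at most $V$ gives*
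$$\mathcal D_T(\mathcal A)\ge e^{c'N}V.$$

Together with Theorem 1, this shows that the best horizon-free constant for this restless bandit is $e^{\Theta(N)}$.

## 5. Conclusion

For ergodic online MDPs, regret linear in the variation is attainable at each fixed system size. Once servers share budgets, its constant can be exponential in their number, even though each server mixes rapidly. The best general rate with a subexponential constant has order $\sqrt{VT}$.

Our instances are worst-case constructions, and their constants are small and unoptimized. They do not describe the particular data center simulated by Li et al. (2019). We leave open whether the whole curve of Theorem 2 is attained with two actions and one budget.

# Appendices

## A. Proof of Theorem 1

**Step 1: perturbation bounds.** For a model $M$, let $R$ and $\mathbf P$ be the joint reward and kernel. Define $\mathcal Bh=\max_a(R+\mathbf Ph)$, with the maximum over feasible joint actions. Since $\mathbf P\ge\beta^N\nu^{\otimes N}$, the operator $\mathcal B$ contracts the span by a factor $1-\beta^N$. Hence $\mathcal Bh=h+g$ has a solution, and $\mathcal B^n0\to h$ modulo constants.

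Suppose a function is $\ell$-Lipschitz in Hamming distance. Its image under $\mathcal B$ is then $(2+(1-\beta)\ell)$-Lipschitz. Indeed, feasibility does not depend on the state, and changing one server's state changes only that server's transition law, by at most $1-\beta$ in total variation. Thus $h$ and all $\mathcal B^n0$ are $(2/\beta)$-Lipschitz and have span at most $2N/\beta$.

For a second model $M'$, replacing the kernel one server at a time gives
$$|(R+\mathbf Ph)-(R'+\mathbf P'h)|\le N\,d(M,M')/\beta. \tag{1}$$
By contraction, $\mathrm{sp}(h-h')\le(1-\beta^N)\,\mathrm{sp}(h-h')+2N\,d(M,M')/\beta$. Therefore
$$\mathrm{sp}(h-h')\le\frac{2N}\beta\min\{2,\ \beta^{-N}d(M,M')\}. \tag{2}$$

**Step 2: restarts.** Split time into blocks of length $L$. In block $j$, which starts at $t_j$, play the greedy policy of the solution $(g_j,h_j)$ for $M_{t_j-1}$. By (1), the expected reward of any policy at a step $t$ of this block is at most
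$$g_j+\mathbb Eh_j(s_t)-\mathbb Eh_j(s_{t+1})+N\,d(M_t,M_{t_j-1})/\beta.$$
The algorithm earns at least the same expression, along its own trajectory, with the last term negated.

The distances $d(M_t,M_{t_j-1})$ sum to at most $LV$. Telescoping and applying (2) at the block boundaries yields
$$\mathcal D_T\le\frac{2N}\beta\Big(LV+\min\{2T/L,\ \beta^{-N}V\}+1\Big).$$
Take the better of $L=1$ and $L=\lceil\sqrt{T/V}\rceil$. ∎

## B. Preliminaries: from two wells to regret

Fix a model $(r,P)$, an initial joint state, a function $f:S\times A\to[-1,1]$, and a real function $Y$ of joint state-action pairs. Write
$$R_t=\sum_i r(s_{t,i},a_{t,i}),\qquad F_t=\sum_i f(s_{t,i},a_{t,i}),\qquad Y_t=Y(s_t,a_t),\qquad Y_0=0.$$
In the next lemma, (U) says that every policy pays for moving $Y$. Condition (L) says that either well $F\approx \bar F\pm D$ can be held almost optimally.

**Lemma 1.** *Let $g,\bar F\in\mathbb R$ and $\gamma,D>0$, and let $\Lambda,L$ be positive integers. Put $K=(16\Lambda)^2$ and $\varepsilon=\gamma/(2L)$, and assume $\|r\|+\varepsilon\le1$. Suppose the following hold for every $n$.*

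*(U) Every policy satisfies*
$$\mathbb E\sum_{t\le n}\big[R_t-g+\gamma|Y_t-Y_{t-1}|+\varepsilon|F_t-Y_t|\big]\le\Lambda\gamma D+\varepsilon Dn/K.$$

*(L) For every $J$ and every sign sequence $\omega_1,\dots,\omega_n$ with at most $J$ constant runs, some policy satisfies*
$$\mathbb E\sum_{t\le n}\big[R_t-g-\varepsilon|F_t-\bar F-D\omega_t|\big]\ge-\Lambda\gamma DJ-\varepsilon Dn/K.$$

*Then for every integer $J\ge1$, every $T\ge JKL$ and every algorithm with look-ahead at most $L$, some sequence with $P_t\equiv P$ and variation at most $1+\gamma JK/L$ forces regret at least $\gamma DJ$.*

*Proof.* **Step 1: random environment.** Split the first $n=JKL$ steps into $JK$ blocks of length $L$. Draw independent fair signs $\xi_j$. Set $r_0=r$, set $r_t=r+\varepsilon\xi_jf$ on block $j$, and set $r_t=0$ for $t>n$. The variation is at most $1+2\varepsilon JK=1+\gamma JK/L$. Note that $\varepsilon Dn/K=\gamma DJ/2$.

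**Step 2: reward in hindsight.** Form $J$ groups of $K$ consecutive blocks. On each group, let $\omega_t$ be the majority sign, breaking ties arbitrarily, and use the policy from (L).

By Hölder's inequality, a sum $\Sigma$ of $K$ fair signs satisfies
$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}/(\mathbb E\Sigma^4)^{1/2}\ge\sqrt K/2=8\Lambda.$$
The terms $\varepsilon\xi_j\bar F$ have mean zero. The expected optimal reward is therefore at least
$$ng+8\Lambda\varepsilon LDJ-\Lambda\gamma DJ-\gamma DJ/2=ng+(3\Lambda-\tfrac12)\gamma DJ.$$

**Step 3: online reward.** Let $\tau_j=\max\{(j-2)L,0\}$. The algorithm has not seen $\xi_j$ by step $\tau_j$, so $\mathbb E[\xi_jY_{\tau_j}]=0$. For $t$ in block $j$,
$$\xi_jF_t\le\xi_jY_{\tau_j}+|F_t-Y_t|+\sum_{\tau_j<u\le t}|Y_u-Y_{u-1}|.$$
Each increment of $Y$ appears for at most $2L$ values of $t$, and $2L\varepsilon=\gamma$.

For fixed signs the algorithm is a policy, so (U) applies to it. Its expected reward is thus at most $ng+\Lambda\gamma D+\gamma DJ/2$. The expected regret is at least $(2\Lambda-1)\gamma DJ\ge\gamma DJ$, and some choice of signs attains this. ∎

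## C. Proofs of Theorems 2 and 3

*Proof sketch.* We reduce Instance I to a one-dimensional control problem and show that its bias function is exactly a tent between the wells. Flattening the tent gives a potential that proves (U). Reflecting the optimal policy proves (L).

Set $\Lambda=7$, $K=112^2$, $\delta=1/(4K)$, and
$$\Phi(u)=\frac{\sqrt{2+u}+\sqrt{2-u}}{8\sqrt{2\pi}},\qquad \gamma=\min\Big\{\frac1{64},\ \frac{\Phi(1-\delta)-\Phi(1)}9\Big\}.$$
The function $\Phi$ is even and strictly decreasing on $[0,1]$, so $\gamma>0$. Also $\|r\|\le8\gamma+3/4\le7/8$. Throughout, $N$ is sufficiently large.

**Step 1: reduction to one dimension.** Let
$$m_t=\sum_i\sigma_{t,i},\qquad Z_t=2\sum_ix_{t,i},\qquad Q_t=\frac14\sum_{\pm}\Big(\sum_{i:\,x_{t,i}=\pm1}v_{t,i}\Big)_+ .$$
Every $m_t\in\{-N,-N+2,\dots,N\}$ is feasible. Total demand for the first resource is $2N-Z_t$, and $2N-m_t$ units are available for it. Treating the other two resources in the same way gives
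$$R_t\le-2\gamma(m_t-Z_t)_+-Q_t,$$
with equality for the best allocations.

Given the past and $m_t=m$, the law of $(Z_{t+1},Q_{t+1})$ depends only on $m$. Write $\mathbb E_m$ for this expectation and put $\varphi(m)=\mathbb E_mQ$. The variable $Z$ has mean $m$ and variance $3N$. Together with Hoeffding's inequality, this gives
$$\mathbb E_m|Z-m|\le2\sqrt N,\qquad \mathbb P_m(|Z-m|\ge\delta N)\le q:=2e^{-\delta^2N/8}. \tag{3}$$

The positive part of a sum of $j$ fair signs has mean $\sqrt{j/(2\pi)}+O(1)$. The number $n_\pm$ of servers with $x=\pm1$ has mean $\bar n_\pm=N(2\pm m/N)/4$ and variance $3N/16$. Hence
$$\mathbb E|\sqrt{n_\pm}-\sqrt{\bar n_\pm}|\le\mathbb E|n_\pm-\bar n_\pm|/\sqrt{\bar n_\pm}\le1.$$
It follows that $\varphi(m)=\sqrt N\,\Phi(m/N)+O(1)$ uniformly in $m$, and so
$$\varphi(m)-\varphi(N)\ge8\gamma\sqrt N\qquad\text{if }|m|\le(1-\delta)N. \tag{4}$$

Define $C_t=\gamma|m_t-Z_t|+\varphi(m_t)$. Start every server in $(1,-1)$, so that $Z_1=2N$ and $Q_1=0$. We have $2z_+=|z|+z$ and
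$$\mathbb E\sum_{t\le n}(m_t-Z_t)=\mathbb Em_n-2N\in[-3N,-N].$$
Since $0\le\varphi\le\gamma N$, we obtain
$$\mathbb E\sum_{t\le n}(R_t+C_t)\le4\gamma N\ \text{ for every policy},\qquad \mathbb E\sum_{t\le n}(R_t+C_t)\ge0\ \text{ with the best allocations}. \tag{5}$$

**Step 2: shape of the bias.** Consider the finite MDP with state $Z$, action $m$ and cost $C$. All its transition probabilities are positive. Its average-cost Bellman equation therefore has a solution, with optimal cost $-g$ and with $G$ unique up to a constant:
$$G(z)=\min_m\{\gamma|m-z|+H(m)\},\qquad H(m)=g+\varphi(m)+\mathbb E_mG(Z). \tag{6}$$
By symmetry and uniqueness, $G$ and $H$ are even. Formula (6) extends $G$ to an even $\gamma$-Lipschitz function on $\mathbb R$.

Let $\Delta(m)=H(m)-G(m)\ge0$. By (3), $|\Delta(m)-g-\varphi(m)|\le2\gamma\sqrt N$. Comparing with $\Delta(N)\ge0$ and using (4),
$$\Delta(m)\ge4\gamma\sqrt N\qquad\text{if }|m|\le(1-\delta)N. \tag{7}$$

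Suppose $m$ attains the minimum in (6) at some real $z$. Then $H(m)=G(z)-\gamma|m-z|\le G(m)$, so $\Delta(m)=0$. By (7) and the evenness of $H$,
$$\text{every minimizer has }|m|>(1-\delta)N,\text{ and has the sign of }z\text{ when }z\ne0. \tag{8}$$
For $0\le z\le(1-\delta)N$, the minimum may thus be restricted to $m>(1-\delta)N$. Consequently
$$G(z)=G(0)-\gamma|z|\qquad\text{for }|z|\le(1-\delta)N.$$

**Step 3: condition (U).** Let $\psi$ be the projection onto $[-(1-2\delta)N,(1-2\delta)N]$, and put $\widetilde G=G+\gamma|\psi|$. This function is constant on that interval and $\gamma$-Lipschitz outside it. Hence
$$\gamma|m-z|\ge\gamma|\psi(m)-\psi(z)|+\widetilde G(z)-\widetilde G(m). \tag{9}$$

We also have
$$2\gamma\,\mathbb E_m|\psi(Z)-\psi(m)|\le\Delta(m)+4\gamma Nq. \tag{10}$$
For $|m|\le(1-\delta)N$, this follows from (3) and (7). For the other $m$, we have $\psi(Z)=\psi(m)$ except with probability $q$.

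By (6) and (10),
$$\begin{aligned}g+\varphi(m)&=\Delta(m)+G(m)-\mathbb E_mG(Z)\\&\ge\widetilde G(m)-\mathbb E_m\widetilde G(Z)+\gamma\,\mathbb E_m|\psi(Z)-\psi(m)|-4\gamma Nq.\end{aligned}$$
Set $Y_t=\psi(m_t)$. Adding (9) gives
$$\mathbb E[C_t+g]\ge\mathbb E\big[\widetilde G(Z_t)-\widetilde G(Z_{t+1})+\gamma|Y_t-\psi(Z_t)|+\gamma|\psi(Z_{t+1})-Y_t|\big]-4\gamma Nq.$$

Sum over $t$. The span of $\widetilde G$ on $[-2N,2N]$ is at most $2\gamma N$, and $|Y_1-Y_0|\le N$. By the triangle inequality,
$$\mathbb E\sum_{t\le n}(C_t+g)\ge\gamma\,\mathbb E\sum_{t\le n}|Y_t-Y_{t-1}|-3\gamma N-4\gamma Nqn.$$

Take $f=\sigma$, $\bar F=0$ and $D=N$. Then $F_t=m_t$ and $|F_t-Y_t|\le2\delta N$. By (5), the left side of (U) is at most $7\gamma N+(4\gamma Nq+2\delta\varepsilon N)n$. So (U) holds whenever
$$L\le1/(16Kq). \tag{11}$$

**Step 4: condition (L).** Define the Bellman gap
$$\mathrm{gap}_t=\gamma|m_t-Z_t|+H(m_t)-G(Z_t)\ge0.$$
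For every policy,
$$\mathbb E\sum_{t\le n}(C_t+g)=\mathbb E\sum_{t\le n}\mathrm{gap}_t+G(Z_1)-\mathbb EG(Z_{n+1}). \tag{12}$$

For $z\ge0$, let $m^+(z)$ be a positive minimizer in (6). Play $m_t=\omega_t\,m^+(|Z_t|)$ with the best allocations. By (8), $|m_t-N\omega_t|\le\delta N$.

The gap is zero when $\omega_tZ_t\ge0$, and is at most $2\gamma|Z_t|\le4\gamma N$ otherwise. Except at the first step of a run, the second case has probability at most $q$. By (5) and (12), the left side of (L) is at least
$$-4\gamma NJ-2\gamma N-(4\gamma Nq+\delta\varepsilon N)n.$$
So (L) also holds under (11).

**Step 5: Theorem 2 for varying rewards.** Let $c=\min\{\delta^2/16,\ \gamma/(16K)\}$ and $V_0=160K/\gamma$. Put
$$L_*=\min\{\sqrt{T/V},e^{cN}\},\qquad L=\lceil L_*\rceil,\qquad J=\Big\lfloor\frac{VL_*}{2K}\Big\rfloor\ge\frac{VL_*}{4K}.$$
Then (11) holds for large $N$. Moreover $JKL\le VL_*^2\le T$ and $1+\gamma JK/L\le V$. Lemma 1 gives regret at least $\gamma NJ\ge cNVL_*$, which is the claimed bound.

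**Step 6: Theorem 2 for varying transitions.** Add a sign $\chi$ to each server's state, and use the time-invariant reward $(r+\chi)/2$. During block $j$, draw the next $\chi$ independently with mean $\varepsilon\xi_j\sigma$. At all other times, draw it with mean zero. Assumption 1 holds with $\beta=1/4$, and the variation is at most $2\varepsilon JK\le V$.

The new signs carry information only about models that are already revealed. Steps 2 and 3 of Lemma 1 therefore remain valid.

Over the first $n=JKL$ steps, each policy's expected reward is within $N$ of half its reward in Lemma 1. After step $n$, let the hindsight policy continue optimally. By Appendix A, the optimal continuation value has span at most $8N$. Since $J\ge40/\gamma$, the regret is at least
$$\gamma NJ/2-10N\ge\gamma NJ/4\ge cNVL_*.$$
This proves Theorem 2. ∎

**Step 7: Theorem 3.** By (5) and (12), the optimal average reward is $g$. Any stationary policy loses at least its stationary mean gap. Every joint state has positive stationary probability, so an optimal stationary policy has zero gap at every state.

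By (8) and (3), a nonzero $Z_t$ then keeps its strict sign with probability at least $1-q$ per step. Two chains started with opposite signs are at total variation distance at least $1-2qt$ after $t$ steps. The mixing time is therefore at least $1/(4q)\ge e^{cN}$. ∎

## D. Proof of Theorem 4

*Proof sketch.* We show that the class proportions with a given overflow exponent form a non-convex set. We then tune the rewards so that two corners of this set are exactly tied, and apply Lemma 1.

Let $k_t=(k_{t,1},k_{t,2})$ count the servers of classes $1$ and $2$. Let $U_t$ count the busy servers and $X_t$ the passive warm servers. Then
$$R_t\le\theta_1k_{t,1}+\theta_2k_{t,2}-\tfrac12(U_t-N/2)_+-\theta X_t, \tag{13}$$
with equality if as many busy servers as possible are active.

For integer $k\ge0$ with $k_1+k_2\le N$, put $k_0=N-k_1-k_2$. Let $U$ be a sum of independent $\mathrm{Bin}(k_j,p_j)$ variables, $j=0,1,2$. This is the law of $U_{t+1}$ given the past and $k_t=k$. In this appendix, define
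$$\varphi(k)=\mathbb E(U-N/2)_+,\qquad \rho(k)=\theta_1k_1+\theta_2k_2-\varphi(k)/2.$$

**Step 1: the overflow exponent.** For $x=(x_1,x_2)\ge0$ with $x_0=1-x_1-x_2\ge0$, let
$$\Gamma_j(\lambda)=\log\big(1+p_j(e^\lambda-1)\big),\qquad I(x)=\max_{\lambda\ge0}\Big[\frac\lambda2-\sum_{j=0}^2x_j\Gamma_j(\lambda)\Big].$$
Since $1/8=p_0<p_1<p_2<1/2$, the maximizer lies in $(0,\log7]$. Hence $I$ is positive, continuous, convex, and strictly decreasing in each of $x_1,x_2$.

We use the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6). It states that if $N^{-1}\log\mathbb Ee^{\lambda U}$ converges for all real $\lambda$ to a finite differentiable function, then $U/N$ satisfies a large deviation principle whose rate is the Legendre transform of that function.

When $k/N\to x$, the limit here is $\sum_jx_j\Gamma_j$. Its transform is increasing to the right of the mean, is continuous at $1/2$, and equals $I(x)$ there. Since $\mathbb P(U>N/2)\le\varphi(k)\le N\,\mathbb P(U\ge N/2)$,
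$$N^{-1}\log\varphi(k)\to-I(x)\qquad\text{whenever }k/N\to x. \tag{14}$$

Choose $I_0>0$ slightly below $I(0)$, so that $I(x^+)=I(x^-)=I_0$ at points
$$x^+=(\alpha_1,0),\qquad x^-=(0,\alpha_2),\qquad 0<\alpha_1,\alpha_2<1/20.$$

*Claim.* On the compact set $\mathcal K=\{I\ge I_0\}$ we have $x_1/\alpha_1+x_2/\alpha_2\le1$, with equality only at $x^\pm$.

By convexity and strict monotonicity, it suffices to rule out $I(x)=I_0$ at an interior point $x$ of the segment $[x^+,x^-]$. Suppose this holds, and let $\lambda>0$ be the maximizer at $x$.

For this $\lambda$, the objective is affine in $x$ and is at most $I_0$ at both endpoints. It therefore equals $I_0$ at both, so $\lambda$ is a maximizer at both. Put $z_j=\Gamma_j(\lambda)-\Gamma_0(\lambda)$, so that $0<z_1<z_2$. Equality of the two values gives $\alpha_1z_1=\alpha_2z_2$.

Since $\Gamma_j'=\frac{e^\lambda}{e^\lambda-1}(1-e^{-\Gamma_j})$, the two first-order conditions give
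$$\alpha_1(1-e^{-z_1})=\alpha_2(1-e^{-z_2}).$$
These two equalities contradict the strict decrease of $(1-e^{-z})/z$. The claim follows.

**Step 2: an exact tie.** For $|\mu|\le1/2$, set
$$\theta=e^{-NI_0},\qquad \theta_1=\frac{(1+\mu)\theta}{\alpha_1},\qquad\theta_2=\frac{(1-\mu)\theta}{\alpha_2},$$
and let $\ell_\mu(x)=(1+\mu)x_1/\alpha_1+(1-\mu)x_2/\alpha_2$. Then
$$\frac{\rho(k)}{\theta N}=\ell_\mu(k/N)-\frac{\varphi(k)}{2\theta N}.$$
By (14), when $k/N\to x$, the subtracted term tends to $0$ if $I(x)>I_0$ and to $+\infty$ if $x\notin\mathcal K$. It is always nonnegative.

Let $g^+(\mu)$ and $g^-(\mu)$ be the maxima of $\rho$ over $k_1\ge k_2$ and over $k_1<k_2$, respectively. Fix $\mu>0$. Points just below $x^+$ give $\liminf g^+/(\theta N)\ge1+\mu$. By compactness and the claim,
$$\limsup\frac{g^-}{\theta N}\le\max_{\mathcal K\cap\{x_1\le x_2\}}\ell_\mu<1+\mu.$$
For fixed $\mu<0$ the order is reversed. By continuity in $\mu$, we can choose $\mu=\mu_N\to0$ such that $g^+=g^-=:g$.

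The same compactness argument gives $g/(\theta N)\to1$. It also gives, for each $\zeta>0$, a constant $b(\zeta)>0$ such that for large $N$,
$$\rho(k)\le g-b(\zeta)\theta N\qquad\text{if }\min_\pm\|k/N-x^\pm\|_1>\zeta. \tag{15}$$
In particular, there are maximizers $k^\pm$ with $\rho(k^\pm)=g$ and $k^\pm/N\to x^\pm$.

**Step 3: the data for Lemma 1.** Start half the servers in each idle state. Let $f$ equal $1,-1,0$ on classes $1,2,0$, so that $F_t=k_{t,1}-k_{t,2}$. Put
$$\bar F=(\alpha_1-\alpha_2)N/2,\qquad D=(\alpha_1+\alpha_2)N/2.$$
Let $Y_t=\bar F+D$ if $F_t\ge0$, and $Y_t=\bar F-D$ otherwise. Finally, set
$$\zeta_0=\frac{\min(\alpha_1,\alpha_2)}{32},\qquad \gamma=\theta\min\Big\{\frac{b(\zeta_0)}4,\ \zeta_0\Big\},\qquad q=e^{-2\zeta_0^2N},\qquad L=\lceil e^{\zeta_0^2N}\rceil.$$

The ratio $\gamma D/(\theta N)$ is a positive constant. Choose an integer constant $\Lambda$ with
$$\Lambda\gamma D\ge\Big(3+\frac2{\min(\alpha_1,\alpha_2)}\Big)\theta N.$$
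This fixes $K$. Then choose a constant $\zeta\in(0,\zeta_0]$ with $\zeta N\le D/(2K)$. Since $Lq\to0$, for large $N$ we have $\|r\|+\varepsilon\le1$ and
$$\varepsilon\zeta N+4\theta Nq\le\varepsilon D/K. \tag{16}$$

**Step 4: condition (U).** Call $k$ *far* if $k/N$ is at $\ell_1$-distance more than $\zeta_0$ from both $x^\pm$.

Suppose $k_{t-1}/N$ is within $\zeta_0$ of $x^+$. The next count of $\mathsf{warm}_1$ servers then has mean at least $3\zeta_0N$. By Hoeffding's inequality, it is at least $2\zeta_0N$ except with probability $q$. Outside that event, choosing $k_t/N$ within $\zeta_0$ of $x^-$ forces $X_t\ge\zeta_0N$. The opposite direction is symmetric. So for $t\ge2$,
$$\mathbb P(Y_t\ne Y_{t-1})\le\mathbb P(k_{t-1}\text{ far})+\mathbb P(k_t\text{ far})+\frac{\mathbb EX_t}{\zeta_0N}+q.$$
Each change of $Y$ has size at most $N$. By (15) and the choice of $\gamma$,
$$\gamma\,\mathbb E\sum_{2\le t<n}|Y_t-Y_{t-1}|\le\mathbb E\sum_{t<n}\Big[\frac{g-\rho(k_t)}2+\theta X_t\Big]+\theta Nqn. \tag{17}$$

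Next, for large $N$,
$$\varepsilon|F_t-Y_t|\le\varepsilon\zeta N+\frac{g-\rho(k_t)}2. \tag{18}$$
If $k_t/N$ is within $\zeta$ of $x^+$ or $x^-$, the first term suffices. Otherwise the left side is at most $2\varepsilon N\le\theta N/L\le b(\zeta)\theta N/2$, and (15) applies.

Finally, (13) gives
$$\mathbb E\sum_{t\le n}(R_t-g)\le\mathbb E\sum_{t<n}[\rho(k_t)-g-\theta X_t]+\frac{2\theta N}{\min(\alpha_1,\alpha_2)}.$$
Add (17), and add (18) for $t<n$. The terms of (U) not yet counted are the first and last increments of $Y$, and $\varepsilon|F_n-Y_n|$. They contribute at most $3\theta N$. By (16) and the choice of $\Lambda$, condition (U) holds.

**Step 5: condition (L).** Call a step *good* if $U_t\le7N/16$ and each idle state holds at least $N/16$ servers. The first step is good. Whatever the previous action, $U_t$ has mean at most $3N/8$ and each idle count has mean at least $N/4$. So a later step is bad with probability at most $3e^{-N/128}\le q$.

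Use the following policy.

- At a good step, activate all busy servers and realize $k_t=k^{\omega_t}$, taking warm servers first. This is feasible because $\|k^\pm\|_1\le N/16$.
- At a bad step, activate $\min(U_t,N/2)$ busy servers and no others, so that $k_t=0$.

Equality holds in (13), and hence
$$\mathbb E\sum_{t\le n}R_t\ge\mathbb E\sum_{t\le n}[\rho(k_t)-\theta X_t].$$

At a good step, $\rho(k_t)=g$ and $|F_t-\bar F-D\omega_t|\le\zeta N$ for large $N$. There are at most $k_{t-1,j}$ servers in $\mathsf{warm}_j$. So $X_t=0$ at a good step, unless the step begins a run, in which case $X_t\le N$.

At a bad step, $g-\rho(0)\le2\theta N$ because $I(0)>I_0$. The loss in (L) at such a step is therefore at most $4\theta N$.

The left side of (L) is thus at least $-\theta NJ-(\varepsilon\zeta N+4\theta Nq)n$. By (16), condition (L) holds.

**Step 6: the regret bound.** Take $J=\lfloor VL/(2\gamma K)\rfloor$. The variation in Lemma 1 is at most $1+V/2\le V$. The number of steps used is $JKL\le VL^2/\gamma\le e^{CN}V$ for an absolute constant $C$. With $c'=\zeta_0^2$, the regret for large $N$ is at least
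$$\gamma DJ\ge\frac{DVL}{4K}\ge e^{c'N}V. \qquad ∎$$
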